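# Curtis–Powell–Reid groups for planar stencils: one extra evaluation makes the problem undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jacobian of a nonlinear system defined by a $\rho$-point stencil on a large square grid needs at least $\rho$ Curtis–Powell–Reid (CPR) groups. By Bhattacharya's periodic tiling theorem, one can decide whether $\rho$ groups suffice on all grids. We prove that this is the exact limit. For every fixed $r\ge 1$, no algorithm decides, given an arbitrary finite stencil in $\mathbb Z^2$, whether $\rho+r$ groups suffice on all grids. Moreover, there is a stencil whose optimal groupings of $\mathbb Z^2$ have $\rho+1$ groups and are all nonperiodic, and even noncomputable. The stencils constructed are very large and do not come from standard discretizations.

**Key words:** Nonlinear systems, sparse Jacobians, CPR groups, stencils, tilings, undecidability.

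## 1 Introduction

When a discrete Newton method is applied to a sparse system

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n,$$

most function evaluations go into estimating the Jacobian. Curtis, Powell and Reid [8] observed that columns with no common nonzero row can be estimated together, with one evaluation per group. Finding the least number of groups is an NP-hard coloring problem [6].

In finite-difference systems, all rows are translates of one stencil. One then wants to find the groups once, from the stencil, and use them on every grid. Goldfarb and Toint [11] did this for the usual stencils, with as many groups as stencil points. The discrete Newton method with local variations of Diniz-Ehrhardt, Gomes-Ruggiero, Lopes and Martínez [9] relies on these groups for boundary value problems. Further stencils and periodic boundaries are treated in [7], and an exact algorithm for a given finite grid appears in [14].

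We ask how far this approach extends to general planar stencils. A stencil with $\rho$ points admits $\rho$ groups exactly when it tiles $\mathbb Z^2$ by translations. Bhattacharya [3] proved that it then tiles periodically, so this case is decidable. We prove that both periodicity and decidability fail as soon as one more group is allowed.

The closest earlier results are those of Greenfeld and Tao [12, 13]. They obtain aperiodicity and undecidability for a single tile by enlarging the ambient group, to higher dimension or to $\mathbb Z^2\times G_0$ with $G_0$ finite. Here the group remains $\mathbb Z^2$. The lack of a general procedure for coloring abelian Cayley graphs is noted in [4]. Computability is also asked about in [10] for Voronoi graphs of lattices, a special class that our result does not address.

The difficulty is that, with $\rho+1$ groups, each translate of the stencil misses only one group. Arbitrarily many constraints have to share this single unit of slack. We divide the plane into layers with four groups each. A parity obstruction forces every layer to borrow the extra group from time to time, and we encode a tiling problem in the timetable of these loans.

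Three ingredients are borrowed. Stacking several shapes in different layers is adapted from [12]. Using labels with distinct differences to encode a problem in a Cayley graph is familiar from [5]. Exchanging two colors through a spare one is a standard recoloring step.

Section 2 states the results. Section 3 constructs the stencil, Sections 4 and 5 prove the two directions of the reduction, and Section 6 contains conclusions.

Throughout, $\|\cdot\|$ is the maximum norm, intervals consist of integers, $\mathbf 1=(1,1)$, and $|x|_L$ is the distance from $x$ to $L\mathbb Z$. Points of $\mathbb Z^2$ at distance $1$ are *neighbors*.

## 2 Model problem and main results

A *stencil* is a finite nonempty set $S\subset\mathbb Z^2$, and $\rho=|S|$. On the grid $\Omega_m=[1,m]^2$, the equation at $z$ involves the unknowns at $(z+S)\cap\Omega_m$. Let $\chi_m(S)$ be the least number of CPR groups for this pattern.

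A *grouping* of the plane is a coloring of $\mathbb Z^2$ that is injective on every translate of $S$. Let $\chi(S)$ be the least number of colors in a grouping. By compactness,

$$\rho\le\chi(S)=\max_m\chi_m(S).$$

The equality case is known (see [1] for the link with tilings).

**Proposition 1.** *We have $\chi(S)=\rho$ if and only if $S$ tiles $\mathbb Z^2$ by translations. This property is decidable, and when it holds some optimal grouping is periodic.*

**Proof.** With $\rho$ colors, each translate of $S$ meets a given color class $C$ exactly once. So the sets $S-p$, $p\in C$, tile the plane. Conversely, given a tiling, color each point by its position in its tile. The remaining statements follow from [3], where it is proved that a finite set that tiles $\mathbb Z^2$ has a tiling with two independent periods, and that tileability is decidable. □

A *Wang set* $\mathcal W$ is a finite set of unit squares with colored edges. A tiling places one of them at each lattice point so that shared edges match. We use two classical theorems:

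- No algorithm decides whether a Wang set tiles the plane (Berger [2]).
- Some Wang set tiles the plane but has no computable tiling (Myers [15]).

**Theorem 1.** *Given an integer $r\ge1$ and a Wang set $\mathcal W$ that tiles a $43\times43$ square, one can compute a stencil $S$ such that*

$$\chi(S)\le |S|+r\quad\Longleftrightarrow\quad \mathcal W\text{ tiles the plane.}$$

*Moreover, a tiling by $\mathcal W$ can be computed from any grouping with at most $|S|+r$ colors.*

The proof occupies Sections 3 to 5. We first draw the consequences.

**Theorem 2.**

*(a) For fixed $r\ge0$, the question whether a given planar stencil satisfies $\chi(S)\le|S|+r$ is decidable if and only if $r=0$.*

*(b) There is a stencil with $\chi(S)=|S|+1$ for which no optimal grouping of the plane is computable. Under periodic boundary conditions, it needs at least $|S|+2$ groups on every torus on which its points remain distinct.*

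*(c) There is no computable function $m(S)$ such that $\chi_{m(S)}(S)\le |S|+1$ always implies $\chi(S)\le|S|+1$.*

**Proof.** Whether $\mathcal W$ tiles a $43\times 43$ square is a finite check. So (a) follows from Proposition 1, Theorem 1 and Berger's theorem.

For (b), apply Theorem 1 with $r=1$ to Myers' set. Groupings with at most $|S|+1$ colors exist, and none is computable. In particular none is periodic, so $\chi(S)\ne|S|$ by Proposition 1. A grouping on a torus would lift to a periodic one.

A function as in (c) would decide the case $r=1$ of (a). □

## 3 Construction of the stencil

### 3.1 Types

We need a form of the tiling problem that tolerates small errors of position.

A *type* is a pair $\sigma=(v,\omega)$, where $v\in(\mathbb Z/40\mathbb Z)^2$ and $\omega$ is a tiling of $[-21,21]^2$ by $\mathcal W$. For $\delta\in\mathbb Z^2$, write $\sigma\to_\delta\sigma'$ if $v'-v\equiv\delta$ and $\omega'(p)=\omega(p+\delta)$ wherever both sides are defined. This is equivalent to $\sigma'\to_{-\delta}\sigma$.

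**Lemma 1.** *Suppose that a type $\sigma(\zeta)=(v_\zeta,\omega_\zeta)$ is given for each $\zeta\in\mathbb Z^2$. Suppose also that, for each pair of neighbors $\zeta,\zeta'$, there are $\delta$ and $e=\pm1$ with*

$$\sigma(\zeta)\to_\delta\sigma(\zeta'),\qquad \|\delta-10e(\zeta'-\zeta)\|\le1 .$$

*Then a tiling of the plane can be computed from $\sigma(\cdot)$.*

**Proof.** Since $\delta$ is determined modulo $40$ and $\|\delta\|\le11$, both $\delta$ and $e$ are unique. Around a triangle of neighbors, the three vectors $\delta$ add up to an element of $40\mathbb Z^2$ of norm at most $33$, hence to zero. If the three signs were not equal, this sum would have norm at least $17$.

So $e$ is the same for all pairs. Replacing $\zeta$ by $-\zeta$ if necessary, assume $e=1$. Every cycle of neighbors is a sum of triangles, so $\delta=g(\zeta')-g(\zeta)$ for some $g:\mathbb Z^2\to\mathbb Z^2$. Summing along shortest paths gives

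$$\|g(\zeta')-g(\zeta)\|\ge9\|\zeta'-\zeta\|\quad\text{for all }\zeta,\zeta'.$$

Fix $p\in\mathbb Z^2$. If a coordinate of $p-g(\zeta)$ has absolute value at least $11$, a unit step of $\zeta$ reduces that value by at least $9$ and changes the other coordinate by at most $1$. Repeating this, we find $\zeta_p$ with $\|p-g(\zeta_p)\|\le10$. Put the tile $\omega_{\zeta_p}(p-g(\zeta_p))$ at $p$.

If $p,p'$ are neighbors, then $\|g(\zeta_p)-g(\zeta_{p'})\|\le21$, so $\|\zeta_p-\zeta_{p'}\|\le2$. Take $\zeta$ within distance $1$ of both. Then $p$ and $p'$ are within $21$ of $g(\zeta)$, and their tiles are $\omega_\zeta(p-g(\zeta))$ and $\omega_\zeta(p'-g(\zeta))$. So adjacent tiles match. □

### 3.2 Flips

Number the types $1,\dots,\nu$ and put

$$\phi(\sigma)=100\cdot3^{\sigma},\quad \psi(\sigma)=100\cdot3^{\nu+\sigma},\quad L=400\cdot9^{\nu},\quad \Phi(h)=10L\cdot4^h,\quad V=\Phi(2L).$$

Write $w\in\mathbb Z^2$ as $L[w]+\bar w$ with $\bar w\in[0,L)^2$. Call $[w]$ the *cell* of $w$, and let

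$$D(w)=\min\{\bar w_1,\ \bar w_2,\ L-1-\bar w_1,\ L-1-\bar w_2\}.$$

A *flip* consists of a site $w$, a type $\sigma$ and a kind (row or column). Its *label* $h$ and its *moment* $\tau$ are

$$\begin{aligned}
\text{row flip:}\quad & h=\bar w_2, & \tau&=\Phi(h)-\min\{\phi(\sigma),D(w)\},\\
\text{column flip:}\quad & h=L+\bar w_1, & \tau&=\Phi(h)+\min\{\psi(\sigma),D(w)\}.
\end{aligned}$$

Labels in $[0,L)$ are *row labels* and labels in $[L,2L)$ are *column labels*. In both cases $|\tau-\Phi(h)|\le L/4$.

A pair $(d,u)\in\mathbb Z^2\times\mathbb Z$ is *$b$-explained* by the flips $(f,f')$ if

$$\sigma\to_{[w']-[w]}\sigma',\qquad \|d-(w'-w)\|\le b,\qquad |u-(\tau'-\tau)|\le b. \tag{1}$$

In that case $(-d,-u)$ is $b$-explained by $(f',f)$. For $b\le10$, (1) implies

$$|u-\Phi(h')+\Phi(h)|\le L,\qquad |u|\le V. \tag{2}$$

Whether $(d,u)$ is $b$-explained by some flips is a finite check, since both flips can be translated by an element of $L\mathbb Z^2$.

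### 3.3 Layers and phases

For an integer $M\ge10$, to be chosen below, put

$$K=M^2,\qquad N=M^3,\qquad \alpha=10V,\qquad a=\alpha N+1,\qquad T=aN .$$

We work in $\mathbb Z^3$. The point $(z,t)$ has *site* $z\in\mathbb Z^2$, *time* $t$ and *layer* $t\bmod N$. The map

$$\pi(x,y,t)=(x-y,\ t+Ty)$$

is onto $\mathbb Z^2$, and its kernel is generated by $(1,1,-T)$. So colorings of $\mathbb Z^2$ correspond to colorings $c$ of $\mathbb Z^3$ with

$$c(z,t+T)=c(z+\mathbf 1,t). \tag{3}$$

Every integer $s$ has a unique representation

$$s=ak+Nu,\qquad |u|<a/2, \tag{4}$$

and then $k\equiv s\pmod N$. We call $u=u(s)$ the *phase* of $s$. The phase is odd, is additive modulo $a$, and induces a bijection of the residues modulo $a$. We have $u(N)=1$ and $u(i)\equiv-\alpha i \pmod a$. Hence

$$|u(i)|\ge\alpha\qquad\text{for }0<|i|<N. \tag{5}$$

Let $A$ be the set of vectors $(d,s)$ that satisfy at least one of the following conditions:

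- $N$ divides $s$;
- $(d,u(s))$ is $5$-explained;
- $|s|>2Ka$ and $|u(s)|\le V$.

Then $A=-A$, and every element of $A$ has $N\mid s$ or $|u(s)|\le V$. Two points *conflict* if their difference is in $A$. Finally, put

$$Q=[-12L,12L]^2\times[-2Ka,2Ka].$$

**Lemma 2.** *For all large $M$, there is a set $X\subset Q$ with $|X|\le N^{0.9}$ such that no two distinct points of $X$ conflict and $Q\setminus A\subset X-X$.*

**Proof.** Implied constants may depend on $\mathcal W$ but not on $M$. We have $|Q|=O(N^{5/3})$. A uniform random point of $Q$ conflicts with a given point with probability $O(1/N)$, because its time must lie in one class modulo $N$ or in one of $2V+1$ classes modulo $a$.

We build $X$ in rounds. Suppose that the current set has no conflicts and has at most $N^{0.9}$ points. Draw $\mu=\lfloor\sqrt{|Q|}/4\rfloor$ independent uniform points $P_1,\dots,P_\mu$ of $Q$. Keep those that conflict neither with the current set nor with another drawn point.

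Fix $\Delta\in Q\setminus A$. For $i\ne j$, let $H_{ij}$ be the condition that $P_j-P_i=\Delta$ and both points are kept. Since $|Q\cap(Q-\Delta)|\ge|Q|/8$, the equation holds with probability at least $1/(8|Q|)$. Given the equation, each of the two points is uniform on at least an eighth of $Q$, and they do not conflict with each other. So one of them is discarded with probability $O(N^{-0.1})$. For large $M$, therefore, $\Pr(H_{ij})\ge1/(16|Q|)$.

Two different conditions $H_{ij}$ hold together with probability at most $|Q|^{-2}$. Put $\lambda=\mu(\mu-1)/|Q|$, so that $1/20\le\lambda\le1/16$ for large $M$. By inclusion–exclusion, some $H_{ij}$ holds with probability at least

$$\lambda/16-\lambda^2/2\ge1/640 .$$

So some outcome of the round realizes at least $1/640$ of the differences still missing. After $O(\log N)$ rounds none is missing. The total number of points is $O(N^{5/6}\log N)$, which is at most $N^{0.9}$ for large $M$. □

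### 3.4 The stencil

The *flat block* is $\{0,1\}^2\times\{0\}$. Each of the four *tilted blocks* is obtained from it by moving one corner to time $N$.

**Algorithm 1.**

`Step 1:` By exhaustive search, find $M\ge10$ with $N-N^{0.9}\ge r+4$ and a set $X$ as in Lemma 2.

`Step 2:` For each layer that does not meet $X$, add a point of that layer that conflicts with no earlier point. Call the resulting $N$ points *base points*.

`Step 3:` Place the four tilted blocks at four of the added points, and a flat block at every other base point.

`Step 4:` Delete $r-1$ points from the flat blocks placed at added points. Call the resulting set $\tilde S$, and return $S=\pi(\tilde S)$.

Step 2 is possible because at most $N(2V+1)<a$ residues modulo $a$ must be avoided, and $\gcd(a,N)=1$. The map $\pi$ is injective on $\tilde S$, because different blocks lie in different layers and times within a block differ by at most $N<T$. Hence

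$$|S|+r=4N+1 .$$

Groupings for $S$ correspond to colorings that satisfy (3) and are injective on all translates of $\tilde S$. By construction,

$$\tilde S-\tilde S\ \supset\ (Q\setminus A)\ \cup\ \{(d,s):\|d\|=1,\ s\in\{0,\pm N\}\}. \tag{6}$$

## 4 From tilings to groups

Let $\omega$ be a tiling of the plane by $\mathcal W$. We construct a grouping with $4N+1$ colors.

Give the cell $p$ the type formed by $p\bmod40$ and the restriction of $\omega(p+\cdot)$. At each site $w$, take the row flip and the column flip with the type of the cell of $w$. Denote their moments by $\tau_1(w)$ and $\tau_2(w)$. Any two of these flips satisfy the first condition in (1). Moreover:

- $\tau_1$ changes by at most $1$ between consecutive sites of a row, and $\tau_2$ between consecutive sites of a column. This also holds across cell borders, where $D=0$.
- Moments with different labels differ by more than $L$.
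- All row moments precede all column moments, and all moments lie in $[L,V-L]$.

The colors are the elements of $(\mathbb Z/N\mathbb Z)\times(\mathbb Z/2\mathbb Z)^2$ and a spare color $*$. Given $(z,t)$, write $t=ak+Nj$ with $0\le j<a$, and put $w=z+\lfloor k/N\rfloor\mathbf 1$. For $i=1,2$, let $\epsilon_i=1$ if $j\ge\tau_i(w)$ and $\epsilon_i=0$ otherwise. Define

$$c(z,t)=\begin{cases}
* & \text{if, for some } i,\ w_i\text{ is even and }|j-\tau_i(w)|\le2,\\
(k\bmod N,\ (w+\epsilon)\bmod 2)&\text{otherwise.}
\end{cases}$$

Thus each layer exchanges the two colors of every row, and later those of every column. Adding $T$ to $t$ adds $N$ to $k$, so (3) holds.

Suppose that two points $(z,t)$, $(z',t')$ of a translate of $\tilde S$ have the same color. We derive a contradiction in each of two cases.

**(i) The points lie in the same block.** Their sites are neighbors and $t'-t\in\{0,\pm N\}$.

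If $k\ne k'$, we may assume that $j=a-1$, $k'=k+N$ and $j'=0$. Neither point is spare. Their colors are given by $z+\lfloor k'/N\rfloor\mathbf 1$ and $z'+\lfloor k'/N\rfloor\mathbf 1$ modulo $2$, which differ. So $k=k'$ and $|j-j'|\le1$.

If both points are spare, the two moments involved differ by at most $5$, so they have the same label. Then $w,w'$ are consecutive in a row (for $i=1$) or in a column (for $i=2$). But then $w_i$ and $w'_i$ cannot both be even.

Otherwise $w+\epsilon\equiv w'+\epsilon' \pmod 2$. Suppose first that $\epsilon_2=\epsilon_2'=0$. Then $w,w'$ are consecutive in a row and $\epsilon_1\ne\epsilon_1'$. The numbers $j-\tau_1(w)$ and $j'-\tau_1(w')$ differ by at most $2$, and exactly one is negative. So both have absolute value at most $2$, and one of the points is spare, a contradiction. If instead $\epsilon_2=1$ or $\epsilon'_2=1$, then $\epsilon_1=\epsilon_1'=1$, and the same argument applies to a column.

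**(ii) The points lie in different blocks.** Their layers differ, so both are spare. Let $f,f'$ be the flips responsible, with moments $\tau,\tau'$, and let $(d,s)$ be the difference of the two base points. Then

$$\|d-(z'-z)\|\le1,\qquad s=a(k'-k)+N(j'-j+i)\quad\text{with }|i|\le1 .$$

So $u(s)$ is within $5$ of $\tau'-\tau$, and $|u(s)|\le V$.

If $|s|>2Ka$, then $(d,s)\in A$. Otherwise $|k'-k|\le2K<N$, so $\|d-(w'-w)\|\le2$. Then $(d,u(s))$ is $5$-explained by $(f,f')$, and again $(d,s)\in A$. This is impossible, since base points do not conflict.

Therefore $\chi(S)\le4N+1$.

## 5 From groups to tilings

Now let $c$ be any coloring with at most $4N+1$ colors that satisfies (3) and is injective on the translates of $\tilde S$. We do not assume that it has a distinguished spare color.

### 5.1 Events

Put $U(z,t)=(z+[-1,1]^2)\times\{t,t+N\}$. Call $(z,t)$ an *event* if $c$ takes at least five values on $U(z,t)$. We claim that

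$$(z,t)\text{ is not an event}\ \Longrightarrow\ c(w,t+N)=c(w,t)\ \text{ whenever }\|w-z\|\le1. \tag{7}$$

Indeed, take a $2\times2$ square inside $z+[-1,1]^2$ that contains $w$. By (6), it shows all four available colors at time $t$. Also by (6), $c(w,t+N)$ differs from the colors of its other three sites.

**Lemma 3.** *Let $(z,t)$ and $(z',t')$ be events in different layers, with $\|z'-z\|\le11L$ and $|t'-t|\le Ka$. Then $(z'-z,\,u(t'-t))$ is $10$-explained.*

**Proof.** Suppose not. A vector from $U(z,t)$ to $U(z',t')$ has the form $(z'-z+d,\ t'-t+Ni)$ with $\|d\|\le2$ and $|i|\le1$. Every such vector lies in $Q\setminus A$.

The numbers $t+Nj+i$, with $0\le j<\alpha$ and $0\le i<N$, are distinct modulo $a$. At most $2(2V+3)<\alpha$ of them differ from $t$ or from $t'$ by a number whose phase has absolute value at most $V+1$. Choose $j$ so that this happens for no $i$, and put $t_i=t+Nj+i$.

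Consider $U(z,t)$, $U(z',t')$, and the $N-2$ squares $(z+\{0,1\}^2)\times\{t_i\}$ that lie in the other layers. By (5) and the choice of $j$, every vector between two of these $N$ sets lies in $Q\setminus A$. By (6), their sets of colors are disjoint. This requires $5+5+4(N-2)=4N+2$ colors, a contradiction. □

A *box* is a set $B_\zeta=10L\zeta+[0,L)^2$ with $\zeta\in\mathbb Z^2$. Put $I=[Ka,2Ka)$. A layer is *clean* for a box $B$ if all its events with site in $B$ and time in $[0,T)$ have time in $I$.

**Lemma 4.** *Every box has at least $91$ clean layers. Each of them has, at every site of the box, an event with time in $I$.*

**Proof.** Split $[0,T)$ into $M$ intervals of length $Ka$, one of which is $I$. Consider the events with site in the box and time in one such interval, and let $t$ be the earliest of their times. By Lemma 3 and (2), any of these events in another layer has time $t+ak+Nu$ with $|u|\le V$. Since $NV<a$, we have $0\le k\le K$. The layer of that event is $t+k \bmod N$, so at most $K+1$ layers have events in the interval.

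Hence at least $N-(M-1)(K+1)=K-M+1\ge91$ layers are clean.

If layer $l\in[0,N)$ had no event at $z$ with time in $[0,T)$, then (7) and (3) would give $c(z,l)=c(z,l+T)=c(z+\mathbf 1,l)$. This contradicts (6). □

### 5.2 Labels

A *family* is a set of events $E=(z_E,t_E)$ in distinct layers, with times in $I$ and with sites pairwise within $11L$. For two members, let $G(E,E')$ be the integer nearest to $u(t_{E'}-t_E)/(10L)$. By Lemma 3 and (2), it has the form $4^{h'}-4^h$, and the rounding error is at most $1/10$.

A *labeling* of the family consists of a sign $e$ and labels $h(E)\in[0,2L)$ such that

$$e\,G(E,E')=4^{h(E')}-4^{h(E)}\qquad\text{for all members }E,E'.$$

Sites $(x,y)$ and $(x',y')$ are *far* if $|x'-x|_L>10$ and $|y'-y|_L>10$.

**Lemma 5.** *Every family has a labeling, and the labeling is unique if it uses at least three labels. Events at far sites have different labels. If $h(E)\ne h(E')$, then $e\,(z_{E'}-z_E,\ u(t_{E'}-t_E))$ is $10$-explained by flips with labels $h(E)$ and $h(E')$, in that order.*

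**Proof.** Around a triangle of events, the phases add up to a multiple of $a$ of absolute value at most $3V<a$, hence to zero. So the values of $G$ also add up to zero.

Fix a member $E_0$. Each nonzero $G(E_0,E)$ equals $4^j-4^i$ for a unique pair $(i,j)$. For two such pairs $(i,j)$ and $(i',j')$, the triangle relation gives

$$4^j+4^{i'}+4^{p}=4^{i}+4^{j'}+4^{p'}$$

for some $p,p'$. By uniqueness of base $4$ expansions, the exponents on the two sides agree as multisets. If $i\ne i'$ and $j\ne j'$, then neither $i$ nor $j'$ belongs to $\{j,i'\}$, which is impossible. So any two pairs agree in one position. It follows that all pairs have the same $i$, or all have the same $j$.

In the first case take $e=1$ and $h(E)=j$, and give label $i$ to the events with $G(E_0,E)=0$. In the second case take $e=-1$ and exchange the roles of $i$ and $j$. If all values of $G$ vanish, any constant label works.

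Suppose that at least three labels are used. A nonzero $G(E,E')$ and the sign determine both labels, so there is at most one labeling for each sign. If both signs occurred, the label of $E$ under one would equal the label of $E'$ under the other whenever $G(E,E')\ne0$. This is impossible for three events with distinct labels.

Finally, by Lemma 3 the vector in the statement is $10$-explained. By (2), the labels $h,h'$ of the explaining flips satisfy $4^{h'}-4^h=4^{h(E')}-4^{h(E)}$. If this number is nonzero, it determines them. If it is zero, the flips have the same label, so the sites of $E$ and $E'$ are not far. □

Let $\mathcal R$ be a family with at least three labels. By uniqueness, the labeling of any larger family extends that of $\mathcal R$. So every event $E$ that can be added to $\mathcal R$ has a well defined label.

Suppose that $\mathcal R$ has members $E_1,E_2$ with different row labels. Write $z_E=(x_E,y_E)$ and put $y_*=h(E_1)-ey_{E_1}$. Then every event $E$ that can be added to $\mathcal R$ satisfies

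$$|h(E)-ey_E-y_*|_L\le20\qquad\text{if $h(E)$ is a row label.} \tag{8}$$

To see this, apply Lemma 5 to $(E_1,E)$ if their labels differ, and otherwise to $(E_1,E_2)$ and $(E_2,E)$. Likewise, if $\mathcal R$ has two different column labels, there is $x_*$ such that

$$|h(E)-ex_E-x_*|_L\le20\qquad\text{if $h(E)$ is a column label.} \tag{9}$$

### 5.3 Both kinds of events occur

The next lemma shows that changes along columns alone, or along rows alone, cannot produce the diagonal shift in (3).

**Lemma 6.** *Let $\mathcal R$ be a family with sites in a box $B$ and with at least three labels, two of which are column labels. Let $l\in[0,N)$ be a clean layer for $B$ not used by $\mathcal R$. Then, at every site of $B$, layer $l$ has an event with time in $I$ and a row label. The same holds with rows and columns exchanged.*

**Proof.** Consider the slices $c_j=c(\cdot,\,l+Nj)$ for $0\le j\le a$. Consider also the events $(z,l+Nj)$ with $z\in B$ and *index* $j\in[0,a)$. Since the layer is clean, these events have times in $I$, so they have labels.

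Fix $E_0\in\mathcal R$. In the representation (4) of $t_E-t_{E_0}$ we have $|k|\le K$ and $k\equiv l-t_{E_0}\pmod N$. As $2K<N$, the value of $k$ is the same for all these events. Hence, for some constant $j_*$, their indices satisfy

$$|j_E-j_*-e\,\Phi(h(E))|\le L .$$

For each label that occurs, call its *slot* the smallest interval $[j_1,j_2]$ that contains the indices of its events. Different slots are more than $L$ apart. The indices $j_1-1$ and $j_2+1$ lie in $[0,a)$, by the position of $I$, and they carry no event with site in $B$. So in each of the slices $c_{j_1}$ and $c_{j_2+1}$, every $3\times3$ square centered in $B$ has exactly four colors.

Put $C_j(z)=\{c_j(z),\,c_j(z+(0,1))\}$. For $j\in\{j_1,\,j_2+1\}$ and $z,\ z+(2,0)\in B$, we have

$$C_j(z)=C_j(z+(2,0)). \tag{10}$$

Indeed, both sets are the complement of $C_j(z+(1,0))$ among the four colors around $z+(1,0)$.

Suppose that $z\in B$ has no event with a row label. By (7), $C_j(z)$ can change only during slots of column labels. By (9), the events of such a slot lie in at most $41$ columns of $B$. Choose $z'=z+(2i,0)\in B$ outside these columns. By (7), $C_j(z')$ is constant during the slot. So (10) gives

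$$C_{j_1}(z)=C_{j_1}(z')=C_{j_2+1}(z')=C_{j_2+1}(z).$$

It follows that $C_a(z)=C_0(z)$. But $c_a(z)=c_0(z+\mathbf 1)$ by (3), and this color is not in $C_0(z)$ by (6). This contradiction proves the first statement. The second follows by exchanging the two coordinates in the argument. □

### 5.4 Reading the types

Treat the boxes one at a time, in a fixed computable order. For each box we use seven distinct clean layers, avoiding the at most $56$ layers already used for neighboring boxes. Lemma 4 allows this.

**Algorithm 2.** (Choice of events in $B_\zeta$)

`Step 1:` In three layers, take events with times in $I$ at three pairwise far sites. Their labels are distinct, and two of them are of the same kind.

`Step 2:` By Lemma 6, take events of the other kind in two more layers, at two far sites. The resulting family $\mathcal R_\zeta$ satisfies both (8) and (9).

`Step 3:` Let $z_\zeta=(x,y)\in B_\zeta$ satisfy $ex+x_*\equiv ey+y_*\equiv L/2\pmod L$. By Lemma 6, take at $z_\zeta$ an event $E_\zeta$ with a row label in a sixth layer, and an event $F_\zeta$ with a column label in a seventh.

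By (8) and (9), both $h(E_\zeta)$ and $h(F_\zeta)$ are within $20$ of $L/2$ modulo $L$.

Let $\zeta,\zeta'$ be neighbors. Their fourteen events form a family, whose labeling extends both of the previous ones. In particular, the two signs agree. Applying (8) and (9) for $\mathcal R_\zeta$ to $E_{\zeta'}$ and $F_{\zeta'}$, we see that $z_{\zeta'}-z_\zeta$ is within $40$ of $L\mathbb Z^2$.

For $\xi,\xi'\in\{\zeta,\zeta'\}$, define

$$\theta(\xi,\xi')=e\,u(t_{F_{\xi'}}-t_{E_\xi})-\Phi(h(F_{\xi'}))+\Phi(h(E_\xi)).$$

Apply Lemma 5 to $(E_\xi,F_{\xi'})$. It gives a row flip with site $w$ and type $\sigma_1$, and a column flip with site $w'$ and type $\sigma_2$. Their labels show that $w_2$ and $w'_1$ are within $20$ of $L/2$ modulo $L$. Also, $w'-w$ is within $10$ of $e(z_{\xi'}-z_\xi)$, hence within $50$ of $L\mathbb Z^2$. So all four coordinates are within $70$ of $L/2$ modulo $L$, and

$$D(w),\ D(w')\ \ge\ L/2-71\ \ge\ L/4 .$$

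The minima in the two moments are therefore $\phi(\sigma_1)$ and $\psi(\sigma_2)$. With $\delta=[w']-[w]$, we get

$$|\theta(\xi,\xi')-\phi(\sigma_1)-\psi(\sigma_2)|\le10,\qquad \sigma_1\to_\delta\sigma_2,\qquad \|L\delta-e(z_{\xi'}-z_\xi)\|\le150. \tag{11}$$

For $\xi=\xi'$, this gives $\delta=0$, so $\sigma_1=\sigma_2$. Call this type $\sigma(\xi)$. It is determined by $\theta(\xi,\xi)$, so it does not depend on the neighbor considered.

Now let $(\sigma_1,\sigma_2,\delta)$ be given by (11) for $(\zeta,\zeta')$, and let $(\sigma_3,\sigma_4)$ be the types given for $(\zeta',\zeta)$. Phases are additive modulo $a$ and $4V<a$, so

$$\theta(\zeta,\zeta')+\theta(\zeta',\zeta)=\theta(\zeta,\zeta)+\theta(\zeta',\zeta').$$

The four errors in (11) add up to less than $100$. Therefore

$$3^{\sigma_1}+3^{\sigma_3}+3^{\nu+\sigma_2}+3^{\nu+\sigma_4}=3^{\sigma(\zeta)}+3^{\sigma(\zeta')}+3^{\nu+\sigma(\zeta)}+3^{\nu+\sigma(\zeta')}.$$

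Comparing base $3$ expansions, we see that both $\sigma_1$ and $\sigma_2$ belong to $\{\sigma(\zeta),\sigma(\zeta')\}$.

Since $\|z_{\zeta'}-z_\zeta-10L(\zeta'-\zeta)\|<L$, the last part of (11) gives

$$\|\delta-10e(\zeta'-\zeta)\|\le1 .$$

In particular $\delta\not\equiv0\pmod{40}$, so $\sigma_1\ne\sigma_2$. Hence $\sigma(\zeta)\to_\delta\sigma(\zeta')$ or $\sigma(\zeta)\to_{-\delta}\sigma(\zeta')$.

Lemma 1 now gives a tiling by $\mathcal W$. Every choice in Algorithm 2 is a finite search through values of $c$, so the tiling is computable from $c$. Together with Section 4, this proves Theorem 1. □

## 6 Conclusions

For arbitrary planar stencils, it is decidable whether the CPR scheme attains the lower bound $\rho$ on all grids, and a periodic rule is optimal when it does. Both statements fail at $\rho+1$. By Theorem 2(c), success with $\rho+1$ groups on a test grid of computable size does not guarantee success on all finer grids.

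The result has three limitations. It concerns all grids at once, since the problem on one given grid is finite. The size of the stencil is not bounded, so the familiar small stencils are unaffected. It also concerns partitions of the columns into groups: with general difference directions and a linear solve for each row, $\rho$ differences always suffice [16].

We do not know whether the case $r=1$ remains undecidable for stencils with a fixed number of points.
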